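\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{\underline{s}}
\newcommand{\x}{\underline{x}}
\newcommand{\y}{\underline{y}}
\newcommand{\m}{\underline{m}}
\newcommand{\W}{\underline{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Upper Bounds on the ML Decoding Error Probability of General Codes over AWGN Channels via Nested Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gallager's first bounding technique (GFBT) is extended from one observation of the transmitted codeword to a nested family of noisier observations. This gives a finite-length upper bound on the ML decoding error probability of general codes over AWGN channels. It is computed from the triangle Euclidean distance spectrum and contains the tangential-sphere bound (TSB) of Zhuang, Liu and Ma as a limiting case.

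Consider codes of length $n$ with codeword energies at least $nP$ and squared minimum distance linear in $n$. Suppose that the TSB is at most $1/2$ at a noise level where the rate is below the capacity for power $P$. We prove that the error probability is then exponentially small up to an explicit, strictly larger noise level. For equal-energy sequences of such codes with positive rate, the TSB threshold is therefore the true threshold only if it equals the Shannon limit. Otherwise, provided that the optimal cone angle converges, the error exponent of the TSB is strictly improved inside its sphere-packing range. For a family of low-rate codes, the threshold gain approaches 3~dB and the new threshold approaches the exact one.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} error probability of maximum-likelihood (ML) decoding can seldom be evaluated exactly, so it is usually bounded in terms of a distance spectrum. Most bounds of this kind~\cite{Sason06} descend either from the 1965 Gallager bound, as the Duman--Salehi bounds do~\cite{Duman98}, or from Gallager's first bounding technique (GFBT). The second family includes the tangential bound (TB)~\cite{Berlekamp80}, the sphere bound (SB)~\cite{Herzberg94} and the tangential-sphere bound (TSB)~\cite{Poltyrev94}. Zhuang, Liu and Ma~\cite{ZLM} found the tightest bound that the GFBT yields from a given family of nested regions. They used it to extend these three bounds to general codes, which need be neither geometrically uniform nor of equal energy. To our knowledge, their TSB is still the best bound for general codes that depends only on the triangle Euclidean distance spectrum.

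Improving the exponent of the TSB from these data has proved difficult. The cone is already the best region with axial symmetry~\cite{Yousefi04a}. Second-order Bonferroni inequalities help for short binary codes~\cite{Yousefi04,Mehrabian06}, but Twitto and Sason~\cite{TwittoSason} showed that they leave the exponent unchanged. More recent work refines the finite-length analysis of random lattices and linear codes~\cite{Ordentlich}, or inserts new estimates of the weight distribution into the classical bounds~\cite{KH26}. For binary codes there are also bounds that exploit the alphabet and can be tighter than the TSB~\cite{Sason06,TSS07}. These are unavailable for general codes, and we make no comparison with them.

In this paper we obtain an exponential improvement from the same spectrum. We follow the posterior probability of the transmitted codeword as the noise decreases. At each noise level, a union bound is applied only to the nearby codewords. It shows that the remaining competitors are far apart, which forces the posterior probability to grow quickly. The contributions and the organization are as follows.

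\begin{enumerate}
\item Sec.~\ref{sec:general} proves a finite-length bound for general codes (Theorem~\ref{thm:finite}). After optimization of its parameters, it is never worse than the TSB of~\cite{ZLM}.

\item Sec.~\ref{sec:beyond} gives a closed-form gain over the TSB for every long code with energies at least $nP$, linear squared minimum distance, and rate below the corresponding capacity (Theorem~\ref{thm:threshold}). Codewords of lower energy and shorter distances cost explicit additive terms. For equal-energy codes of positive rate and linear squared minimum distance, we determine exactly when the TSB threshold is tight (Corollary~\ref{cor:dichotomy}). When it is not, and the cone angle converges, we improve the TSB exponent (Theorem~\ref{thm:exponent}).

\item Sec.~\ref{sec:examples} evaluates the bounds on two families of low-rate codes. On the first, the new threshold is asymptotically exact and the gain approaches 3~dB. Sec.~\ref{sec:conclusion} concludes.
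\end{enumerate}

Several ingredients are known. The evolution equation for the posterior probability is the pointwise form~\cite{VW12} of the I-MMSE relation~\cite{GSV05}. Integration along degraded channels underlies the area theorems~\cite{MMRU09}. Niles-Weed and Zadik~\cite{NWZ20} combined the I-MMSE relation with an overlap distribution to establish all-or-nothing transitions. Lemma~\ref{lem:johnson} uses the averaging argument of the Johnson bound~\cite{Johnson62}, and Lemma~\ref{lem:epi} is a tail version of the entropy power inequality. Truncated spectra appear in~\cite{Ma13}, and the use of the minimum distance to pass between noise levels is in the spirit of~\cite{TZ04}.

\section{Gallager's First Bounds with Nested Observations}\label{sec:general}

\subsection{General Codes}

A general code $\C=\C(n,M)$ is a set of $M$ vectors in $\mathbb{R}^n$. We take $n\ge3$ and assume for convenience that no codeword is zero. A uniformly chosen codeword $\s$ is sent. The received vector $\y$ is $\s$ plus white Gaussian noise of variance $\sigma^2$ per coordinate. The error event $E$ is that another codeword is at least as close to $\y$ as $\s$ is. Rates are in nats, $Q$ is the Gaussian tail function, and $u_+=\max\{u,0\}$.

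Let $A_\delta$ be $1/M$ times the number of ordered pairs of codewords at distance $\delta>0$. The \emph{triangle spectrum} of~\cite{ZLM} counts the pairs $(\x,\x')$ in the same way according to $\|\x\|$, $\|\x'\|$ and $\delta=\|\x-\x'\|$. With such a pair we associate an angle $\theta\in[0,\pi]$ and a number $b\in(0,\infty]$ by
\begin{equation}\label{eq:theta}
\cos\theta=\frac{\|\x\|^2+\delta^2-\|\x'\|^2}{2\|\x\|\delta},\qquad
b=\frac{\delta}{2\sqrt n\,\sin\theta}.
\end{equation}

\subsection{The Conventional Bounds}

Suppose that $\x$ is sent. Let $z$ be the component of the noise along $-\x$, and let $r$ be the norm of the remaining part. Let $p(u)$ be the probability that the first coordinate of a uniform unit vector in $\mathbb{R}^{n-1}$ is at least $u$. Given $(z,r)$, the pair-wise error probability from $\x$ to $\x'$ is $p(\beta(z)/r)$, where
\begin{equation}\label{eq:beta}
\beta(z)=\frac{\delta-2z\cos\theta}{2\sin\theta}
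=\sqrt n\,b\left(1-\frac{2z\cos\theta}{\delta}\right).
\end{equation}
Let $f(z,r|\x)$ be the sum of these probabilities over $\x'\ne\x$, and let $f(z,r)$ be its average over $\x$. The conditional TSB and the TSB of~\cite{ZLM} are
\[
\T(\sigma|\x)=\Ex\min\{f(z,r|\x),1\},\qquad \T(\sigma)=\Ex\min\{f(z,r),1\}.
\]
They satisfy $\Pr\{E\}\le M^{-1}\sum_{\x}\T(\sigma|\x)\le\T(\sigma)$.

By Jensen's inequality, the SB and the TB are at least $\T(\sigma)$. The GFBT with a union bound on any region described by $(z,r)$ gives at least $\T(\sigma|\x)$; this is the argument of~\cite[Theorem~2]{ZLM}. The same is true of a Duman--Salehi bound with a tilting weight $w(z,r)>0$ and parameter $0<\rho\le1$. Indeed, such a bound is at least
\[
(\Ex w)^{1-\rho}\bigl(\Ex[w^{1-1/\rho}f(z,r|\x)]\bigr)^\rho\ge\Ex f(z,r|\x)^\rho\ge\T(\sigma|\x),
\]
by H\"older's inequality. We therefore take the TSB as the benchmark.

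\subsection{Nested Observations}

Let $\W_t$ be a standard Brownian motion in $\mathbb{R}^n$, independent of $\s$, and put
\[
\y_t=\s+\W_t/t,\qquad t>0.
\]
Thus $\y_t$ is the channel output at noise variance $1/t$. For $t<t'$, the difference $\y_t-\y_{t'}$ is white Gaussian with variance $1/t-1/t'$ and is independent of $(\s,\y_{t'})$. Define
\[
\mu_t(\x)=\Pr\{\s=\x\mid\y_t\},\qquad
\m_t=\sum_{\x\in\C}\mu_t(\x)\x,\qquad L_t=-\ln\mu_t(\s).
\]

\textbf{Assumptions.}
\begin{enumerate}
\item[A1.] A subcode $\C'\subseteq\C$ is given. Sending a codeword outside $\C'$ will be counted as an error.
\item[A2.] For each $\x\in\C'$ and $t>0$, a Gallager region $\Reg_t(\x)\subseteq\mathbb{R}^n$ is given. Its indicator is measurable in $(t,\y)$.
\item[A3.] A continuous, piecewise continuously differentiable, non-increasing function $h$ is given on an interval $[t_0,t_1]$. We call such a function a \emph{barrier}.
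\end{enumerate}

The two terms of the GFBT at noise variance $1/t$, with the union bound truncated at squared distance $D\in[0,\infty]$, are
\begin{align}
O_t&=\Pr\{\s\in\C',\ \y_t\notin\Reg_t(\s)\},\nonumber\\
U_t(D)&=\frac1M\sum_{\substack{\x,\x'\in\C'\\0<\|\x-\x'\|^2<D}}
\Pr\bigl\{\y_t\in\Reg_t(\x)\cap\Reg_t(\x'),\ \|\y_t-\x'\|\le\|\y_t-\x\|\bigm|\s=\x\bigr\}.\label{eq:U}
\end{align}
Put $F_t(D)=1+2U_t(D)$. The following lemma says that a codeword of small posterior probability is rarely close to the posterior mean.

\begin{lemma}\label{lem:johnson}
For $0<v\le\infty$, let
\[
\chi=\left(1-\frac{\|\s-\m_t\|^2}{v}\right)_+\one\{\s\in\C',\ \y_t\in\Reg_t(\s)\}.
\]
Then, for all real $\ell$ and $0<\rho<1/2$,
\begin{align}
\Ex[\chi\one\{L_t\ge\ell\}]&\le\bigl(e^{-\ell}F_t(2v)\bigr)^{1/2},\label{eq:j1}\\
\Ex[\chi e^{\rho L_t}]&\le\frac{F_t(2v)^\rho}{1-2\rho}.\label{eq:j2}
\end{align}
\end{lemma}

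\begin{IEEEproof}
We may assume $v<\infty$ and then pass to the limit. Fix $\y_t$ and write $\mu=\mu_t$. Let $\mathcal K$ consist of the $\x\in\C'$ with $\y_t\in\Reg_t(\x)$, $\mu(\x)\le e^{-\ell}$ and $\|\x-\m_t\|^2<v$. Put
\[
w=\sum_{\x\in\mathcal K}\mu(\x),\qquad
a=\sum_{\x\in\mathcal K}\mu(\x)\left(1-\frac{\|\x-\m_t\|^2}{v}\right).
\]
Then $0\le a\le w$, and the left side of~(\ref{eq:j1}) is $\Ex a$. Expanding the square gives
\[
\sum_{\x,\x'\in\mathcal K}\mu(\x)\mu(\x')\|\x-\x'\|^2
=2wv(w-a)-2\Bigl\|\sum_{\x\in\mathcal K}\mu(\x)(\x-\m_t)\Bigr\|^2.
\]
Consequently,
\[
a^2\le wa\le\sum_{\x,\x'\in\mathcal K}\mu(\x)\mu(\x')\left(1-\frac{\|\x-\x'\|^2}{2v}\right).
\]
Discard the non-positive terms and use $\mu(\x)\mu(\x')\le e^{-\ell}\min\{\mu(\x),\mu(\x')\}$. This yields
\[
a^2\le e^{-\ell}\Biggl(1+2\sum_{\substack{\x,\x'\in\mathcal K\\0<\|\x-\x'\|^2<2v}}
\mu(\x)\one\{\mu(\x')\ge\mu(\x)\}\Biggr).
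\]
By Bayes' rule, the expectation of the last sum is at most $U_t(2v)$. Since $(\Ex a)^2\le\Ex a^2$, we obtain~(\ref{eq:j1}). Finally, with $F=F_t(2v)$,
\[
\Ex[\chi e^{\rho L_t}]
\le\int_{-\infty}^{\infty}\rho e^{\rho\ell}\min\{1,(Fe^{-\ell})^{1/2}\}\dd\ell
=\frac{F^\rho}{1-2\rho}.
\]
\end{IEEEproof}

\subsection{GFBT with a Barrier}

Let $\T_{\delta_0}(\sigma)$ denote the TSB computed from the pairs at distance less than $\delta_0$ only. It is at most $\sum_{\delta<\delta_0}A_\delta Q(\delta/2\sigma)$.

\begin{theorem}\label{thm:finite}
Assume A1--A3. Let $0<t_0<t_1<\tau=\sigma^{-2}$, $0<\rho<1/2$ and $\delta_0>0$, and suppose that
\begin{equation}\label{eq:end}
h(t_1)\le(\sqrt{\tau t_1}-t_1)\,\delta_0^2/2.
\end{equation}
Put $D(t)=4|h'(t)|/(1-\rho)$. Then
\begin{align}
\Pr\{E\}\le{}&\Pr\{\s\notin\C'\}+\T_{\delta_0}(\sigma)+2I\nonumber\\
&+2\rho\int_{t_0}^{t_1}|h'(t)|\left[O_t+\frac{\bigl(F_t(D(t))\,e^{-h(t)}\bigr)^\rho}{1-2\rho}\right]\dd t,\label{eq:main}
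\end{align}
where
\begin{equation}\label{eq:I}
I=\Ex\bigl[\one\{\s\in\C'\}\min\{1,e^{\rho(L_{t_0}-h(t_0))}\}\bigr]\le\bigl(Me^{-h(t_0)}\bigr)^\rho.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Errors caused by codewords at distance less than $\delta_0$ from $\s$ have probability at most $\T_{\delta_0}(\sigma)$. For the others, write $\y=\s+\underline g/\sqrt\tau$ with $\underline g$ standard Gaussian. If $\x$ is at distance $\delta\ge\delta_0$ from $\s$ and causes an error, then $\langle\underline g,\x-\s\rangle\ge\sqrt\tau\,\delta^2/2$. At the point $\s+\underline g/\sqrt{t_1}$ and noise variance $1/t_1$, the log-likelihood ratio of $\x$ to $\s$ is therefore
\[
\sqrt{t_1}\langle\underline g,\x-\s\rangle-t_1\delta^2/2\ge h(t_1).
\]
Given $\s$, this point has the law of $\y_{t_1}$. Hence
\begin{equation}\label{eq:reduce}
\Pr\{E\}\le\Pr\{\s\notin\C'\}+\T_{\delta_0}(\sigma)+\Pr\{\s\in\C',\ L_{t_1}\ge h(t_1)\}.
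\end{equation}

To bound the last term, let $\underline Y_t=t\s+\W_t$ and $N_t(\x)=\exp(\langle\x,\underline Y_t\rangle-t\|\x\|^2/2)$. The posterior $\mu_t$ is proportional to $N_t$, and It\^o's formula gives
\[
\dd\ln\sum_{\x}N_t(\x)=\langle\m_t,\dd\underline Y_t\rangle-\tfrac12\|\m_t\|^2\dd t.
\]
Subtracting $\dd\ln N_t(\s)$, we recover the pointwise I-MMSE relation~\cite{VW12},
\[
\dd L_t=-\tfrac12\|\s-\m_t\|^2\dd t+\langle\m_t-\s,\dd\W_t\rangle.
\]
Let $X_t=L_t-h(t)$ and $\psi(u)=1/(1+e^{-\rho u})$. We have
\[
\psi(0)=\tfrac12,\qquad \psi(u)\le\min\{1,e^{\rho u}\},\qquad
0<\psi'\le\rho\psi,\qquad \psi''\le\rho\psi'.
\]
In the filtration generated by $\s$ and the Brownian motion, the drift of $\psi(X_t)$ is thus at most
\[
\psi'(X_t)\left(|h'(t)|-\frac{1-\rho}{2}\|\s-\m_t\|^2\right)
\le\rho|h'(t)|\min\{1,e^{\rho X_t}\}\left(1-\frac{\|\s-\m_t\|^2}{D(t)/2}\right)_+.
\]
The right side is read as zero when $h'(t)=0$.

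The stochastic integral has a bounded integrand because $\C$ is finite. Multiply by $\one\{\s\in\C'\}$ and take expectations, separating the cases $\y_t\notin\Reg_t(\s)$ and $\y_t\in\Reg_t(\s)$. By~(\ref{eq:j2}) with $v=D(t)/2$,
\[
\Ex[\one\{\s\in\C'\}\psi(X_{t_1})]
\le I+\rho\int_{t_0}^{t_1}|h'(t)|\left[O_t+\frac{(F_t(D(t))e^{-h(t)})^\rho}{1-2\rho}\right]\dd t.
\]
The last term of~(\ref{eq:reduce}) is at most twice the left side, which proves~(\ref{eq:main}). The inequality in~(\ref{eq:I}) follows from $\Ex e^{\rho L_t}=\Ex\sum_{\x}\mu_t(\x)^{1-\rho}\le M^\rho$.
\end{IEEEproof}

\subsection{General Framework}

Suppose that membership in $\C'$ depends only on the energy, and that $\Reg_t(\x)$ is described by $(\|\x\|,z,r)$. Then each term of~(\ref{eq:U}) depends only on $(\|\x\|,\|\x'\|,\delta)$. Hence~(\ref{eq:main}), with the upper bound in~(\ref{eq:I}), is determined by the triangle spectrum. Taking $\C'=\C$, a constant barrier with equality in~(\ref{eq:end}), and $\delta_0\to\infty$ recovers $\T(\sigma)$.

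To do better, one chooses regions with small $O_t$, finds a starting height $h(t_0)$ with small $I$, and lowers the barrier as fast as the condition $F_t(D(t))\ll e^{h(t)}$ permits. The full union bound $U_t(\infty)$ may be exponentially large throughout the descent.

\section{Upper Bounds Beyond the TSB}\label{sec:beyond}

\subsection{The Improved Threshold for General Codes}

Fix positive numbers $R$, $P$, $\Delta$ and $\sigma_0$. Put $\xi_R=\sqrt{1-e^{-2R}}$ and $k=1+\sigma_0^2/P$, and define
\begin{align}
G(\xi,\eta)&=\xi\left(\frac{\eta}{\xi_R^2}-k(\artanh\eta-\artanh\xi)\right)+\frac{2\sigma_0^2}{\Delta}\ln(1-\xi^2),\nonumber\\
\gamma&=\max_{0\le\xi\le\eta\le\xi_R}G(\xi,\eta),\qquad
\sigma^*=\frac{\sigma_0}{\sqrt{1-\gamma}}.\label{eq:gamma}
\end{align}
We have $0\le\gamma<1$, because $G(0,\eta)=0$ and $G(\xi,\eta)<\xi\eta/\xi_R^2\le1$ for $\xi>0$.

\begin{theorem}\label{thm:threshold}
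If $R<\frac12\ln(1+P/\sigma_0^2)$, then $\sigma^*>\sigma_0$. For every $\sigma\in[\sigma_0,\sigma^*)$ there are $c>0$ and $n_0$, depending only on $R,P,\Delta,\sigma_0,\sigma$, with the following property.

Let $\C(n,M)$ be a general code with $n\ge n_0$ and $M\le e^{nR}$. Let $\C'$ be a subcode whose codewords have energy at least $nP$. Suppose that either $\T(\sigma_0)\le1/2$, or $\T(\sigma_0|\x)\le1/2$ for all $\x\in\C'$. Then, at noise variance $\sigma^2$,
\begin{equation}\label{eq:threshold}
\Pr\{E\}\le\Pr\{\s\notin\C'\}+\sum_{\delta^2<n\Delta}A_\delta Q\left(\frac{\delta}{2\sigma}\right)+e^{-cn}.
\end{equation}
In particular, $\Pr\{E\}\le e^{-cn}$ if $\C'=\C$ and the squared minimum distance is at least $n\Delta$.
\end{theorem}

We prepare the three ingredients of the framework and then prove the theorem. A pair of distinct codewords is called \emph{short} if $\delta^2<n\Delta$, and \emph{long} otherwise.

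\subsubsection{Gallager Regions}

We first record some estimates for spherical caps.

\begin{lemma}\label{lem:cap}
For $0<u\le u'<1$,
\begin{equation}\label{eq:cap}
1\le\frac{p(u)}{p(u')}\left(\frac{1-u'^2}{1-u^2}\right)^{(n-2)/2}\le\frac{u'}{u}.
\end{equation}
Moreover, $p(u)\le\frac12(1-u^2)_+^{(n-2)/2}$ for $u\ge0$, and $p(u)=(1-u^2)^{n/2}e^{o(n)}$ for fixed $u\in(0,1)$.
\end{lemma}

\begin{IEEEproof}
For $0\le u<1$ we have $p(u)=c_n\int_u^1(1-x^2)^{(n-4)/2}\dd x$, where $c_n=\Theta(\sqrt n)$. Substituting $1-x^2=(1-u^2)w$ gives $p(u)=(1-u^2)^{(n-2)/2}J(u)$, with
\[
J(u)=\frac{c_n}{2}\int_0^1\frac{w^{(n-4)/2}}{\sqrt{1-w+u^2w}}\dd w.
\]
The function $J(u)$ is non-increasing and $uJ(u)$ is non-decreasing. Also $J(0)=1/2$ and $J(1)=c_n/(n-2)$. All the claims follow.
\end{IEEEproof}

For small $\varepsilon>0$ we use the regions
\begin{equation}\label{eq:region}
\Reg_t(\x)=\left\{\y:\ \bigl|t\|\y-\x\|^2-n\bigr|\le\varepsilon n,\quad
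|\langle\y-\x,\x\rangle|\le\varepsilon\sqrt n\,\|\x\|\right\}.
\end{equation}
By Gaussian and chi-square tail bounds, $O_t$ is exponentially small in $n$, uniformly for $t\ge t_0>0$. Below, the constants in $O(\varepsilon)$ may depend on $t_0$ and the other fixed parameters. They do not depend on $n$, $t$ or the code.

\begin{lemma}\label{lem:region}
Let $t\ge t_0$, $K=1+2/\sqrt\Delta$ and $\varepsilon<1/K$. For a long pair whose codewords have energy at least $nP$, the probability in~(\ref{eq:U}) is at most $p((1-K\varepsilon)\sqrt t\,b)$. It is zero unless
\begin{equation}\label{eq:angle}
|\cos\theta|\le\frac{\delta}{2\sqrt{nP}}+O(\varepsilon).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The region $\Reg_t(\x)$ is described by $(z,r)$. On it, $|z|\le\varepsilon\sqrt n$ and $r^2\le n(1+\varepsilon)/t$. By~(\ref{eq:beta}), $\beta(z)/r\ge(1-K\varepsilon)\sqrt t\,b$, which gives the first claim.

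If some $\y$ lies in both regions, expanding $\|\y\|^2$ around $\x$ and around $\x'$ gives
\[
\bigl|\|\x\|^2-\|\x'\|^2\bigr|\le2\varepsilon\sqrt n(\|\x\|+\|\x'\|)+2\varepsilon n/t_0.
\]
Divide by $2\|\x\|\delta$ and use $\|\x'\|\le\|\x\|+\delta$. The result is at most
\[
\varepsilon\left(\frac{2}{\sqrt\Delta}+\frac1{\sqrt P}+\frac1{t_0\sqrt{P\Delta}}\right).
\]
Now~(\ref{eq:angle}) follows from~(\ref{eq:theta}).
\end{IEEEproof}

\subsubsection{The Starting Height}

The next lemma limits the uncertainty that additional noise can create.

\begin{lemma}\label{lem:epi}
Let $M\le e^{nR}$, $0<t_0<t_+$ and $\varepsilon>0$. Put $H=-\frac12\ln\bigl(1-(1-t_0/t_+)\xi_R^2\bigr)$. There is $c>0$ such that, for large $n$,
\[
\Pr\{L_{t_+}<n\varepsilon,\ L_{t_0}\ge n(H+4\varepsilon)\}\le e^{-cn}.
\]
Both $c$ and the range of $n$ depend only on $R,t_0,t_+,\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Write $M=e^{nR'}$ with $0\le R'\le R$. Let $\pi_t$ be the density of $\y_t$ and $\varphi_t$ that of $\y_t-\s$. Bayes' rule gives $\pi_t(\y_t)=e^{L_t}\varphi_t(\y_t-\s)/M$. Except with exponentially small probability, $\varphi_t(\y_t-\s)$ is within a factor $e^{n\varepsilon}$ of $(t/2\pi e)^{n/2}$ for both $t=t_0$ and $t=t_+$. The event in the lemma then implies
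\begin{equation}\label{eq:dens}
\pi_{t_+}(\y_{t_+})\le(2\pi e v_+)^{-n/2},\qquad
\pi_{t_0}(\y_{t_0})\ge(2\pi e v_0)^{-n/2},
\end{equation}
where $v_+=e^{2R'-4\varepsilon}/t_+$ and $v_0=e^{2R'-2H-6\varepsilon}/t_0$. Put $v=1/t_0-1/t_+$. Then
\begin{equation}\label{eq:gap}
v_0=e^{-6\varepsilon}\bigl(e^{2R'}/t_++e^{2R'-2R}v\bigr)\le e^{-2\varepsilon}(v_++v).
\end{equation}

The probability of~(\ref{eq:dens}) has the form
\[
\iint g(\y)\,\varphi(\y'-\y)\,\one\{\y'\in\mathcal S\}\dd\y\dd\y'.
\]
Here $0\le g\le(2\pi e v_+)^{-n/2}$, $\int g\le1$, the set $\mathcal S$ has volume at most $(2\pi e v_0)^{n/2}$, and $\varphi$ is the white Gaussian density of variance $v$. The Riesz rearrangement inequality~\cite[Theorem~3.7]{LiebLoss} states that such an integral does not decrease when its three non-negative functions are replaced by their symmetric decreasing rearrangements.

We may therefore replace $\mathcal S$ by the centered ball $\mathcal B_0$ of volume $(2\pi e v_0)^{n/2}$. The convolution of its indicator with $\varphi$ is radially decreasing. So the best $g$ is the uniform density on the centered ball of volume $(2\pi e v_+)^{n/2}$. The probability is thus at most $\Pr\{\underline U+\underline Z\in\mathcal B_0\}$, where $\underline U$ has this uniform density and $\underline Z$ is independent with density $\varphi$.

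The squared radii of the two balls are $nv_0(1+o(1))$ and $nv_+(1+o(1))$. The variable $\|\underline U+\underline Z\|^2/n$ concentrates exponentially around $v_++v$, uniformly in $R'\in[0,R]$. The lemma follows from~(\ref{eq:gap}).
\end{IEEEproof}

\subsubsection{The Barrier}

By scaling, take $\sigma_0=1$. For $\sigma\in[1,\sigma^*)$ we then have $1-\gamma<\tau=\sigma^{-2}\le1$. Choose $t_1$ with
\[
\max\{1-\gamma,\tau/4\}<t_1<\tau.
\]
Since $0<1-t_1<\gamma$, there is $\eta<\xi_R$ such that $G(\xi,\eta)\ge1-t_1$ for some $\xi\in(0,\eta]$. Let $\xi$ be the largest such number, and put
\[
S(\zeta)=\zeta\left(\frac{\eta}{\xi_R^2}-k(\artanh\eta-\artanh\zeta)\right),\qquad\xi\le\zeta\le\eta.
\]
We have $S(\xi)>1-t_1>0$, so $S$ is positive on this interval. It is also increasing, with
\begin{equation}\label{eq:Sprime}
S'(\zeta)=\frac{S(\zeta)}{\zeta}+\frac{k\zeta}{1-\zeta^2}.
\end{equation}
Let $t_0=1-S(\eta)=1-\eta^2/\xi_R^2>0$. Define $h_0$ on $[t_0,t_1]$ by a curved part followed by a straight part:
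\[
h_0(t)=\begin{cases}
-\frac12\ln(1-\zeta^2),& t=1-S(\zeta),\ \xi<\zeta\le\eta,\\
(t_1-t)\Delta/4,& 1-S(\xi)\le t\le t_1.
\end{cases}
\]
If $\xi=\eta$, the curved part is absent. Otherwise $G(\xi,\eta)=1-t_1$, so the two parts join continuously. In either case, the choice of $\xi$ gives
\begin{equation}\label{eq:h0}
h_0(t)\ge(t_1-t)\Delta/4\ \text{ on }[t_0,t_1],\qquad
h_0(t_0)\ge-\tfrac12\ln(1-\eta^2).
\end{equation}

On the curved part write $q=|h_0'(t)|$. By~(\ref{eq:Sprime}), $1/q=k+(1-\zeta^2)S(\zeta)/\zeta^2$. Since $k=1+1/P$, it follows that $q/P\le1/(1+P)$ and
\begin{equation}\label{eq:ode}
u:=\frac{q}{1-q/P}=\frac{\zeta^2}{\zeta^2+(1-\zeta^2)S(\zeta)},\qquad
\frac{1-tu}{1-u}=\frac1{1-\zeta^2}=e^{2h_0(t)}.
\end{equation}
In particular, $u$ is bounded away from $1$.

Finally, set
\begin{equation}\label{eq:h}
\delta_0^2=n\Delta,\qquad
\kappa=\frac{(\sqrt{\tau t_1}-t_1)\Delta}{2},\qquad
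h(t)=n\bigl(\kappa+(1-\rho)h_0(t)\bigr),
\end{equation}
where $\rho\in(0,1/2)$ is fixed with $\rho h_0(t_0)\le\kappa/4$. Then~(\ref{eq:end}) holds, and
\begin{equation}\label{eq:slack}
D(t)=4n|h_0'(t)|,\qquad h(t)\ge n\bigl(h_0(t)+3\kappa/4\bigr).
\end{equation}

\subsubsection{The Resulting Bound}
We now combine these ingredients.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
The rate condition is equivalent to $k\xi_R^2<1$. It implies that $\eta/\xi_R^2-k\artanh\eta>0$ for small $\eta>0$. This number is the derivative of $G(\xi,\eta)$ in $\xi$ at $\xi=0$. Hence $\gamma>0$.

For~(\ref{eq:threshold}), take $\sigma_0=1$ and apply Theorem~\ref{thm:finite} with~(\ref{eq:region}) and~(\ref{eq:h}). The number $\varepsilon$ is chosen last, and then $n$ is taken large. We may assume that
\begin{equation}\label{eq:short}
\sum_{\delta^2<n\Delta}A_\delta Q(\delta\sqrt\tau/2)\le1,
\end{equation}
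since~(\ref{eq:threshold}) is trivial otherwise. As $|h'|=O(n)$ and $O_t$ is exponentially small, it suffices to show that $I$ and $\sup_tF_t(D(t))e^{-h(t)}$ are exponentially small.

\emph{Step 1: the hypothesis on the TSB.} If $\T(1)\le1/2$, then $f(z,r)<1$ with probability at least $1/2$. For large $n$, this holds at some point with $|z|\le n^{1/4}$ and $r\ge\sqrt n-n^{1/4}$. At that point,~(\ref{eq:beta}) gives $\beta(z)/r\le(1+\varepsilon)b$ for every long pair. Therefore
\begin{equation}\label{eq:long}
\frac1M\sum_{\text{long pairs in }\C'}p((1+\varepsilon)b)\le1.
\end{equation}
Under the alternative hypothesis, the same argument applies to each $\x\in\C'$, and averaging gives~(\ref{eq:long}) again.

\emph{Step 2: the initial term.} Let $t_+=(1+\varepsilon)^2/(1-K\varepsilon)^2>1\ge\tau$. By~(\ref{eq:short}), (\ref{eq:long}) and Lemma~\ref{lem:region}, $U_{t_+}(\infty)\le2$. Inequality~(\ref{eq:j1}) with $v=\infty$ gives
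\[
\Pr\{\s\in\C',\ L_{t_+}\ge n\varepsilon\}\le O_{t_+}+\sqrt5\,e^{-n\varepsilon/2}.
\]
By Lemma~\ref{lem:epi}, $\Pr\{\s\in\C',\ L_{t_0}\ge n(H+4\varepsilon)\}$ is exponentially small as well. Here $H=-\frac12\ln(1-\eta^2)+O(\varepsilon)$. For small $\varepsilon$, (\ref{eq:h0}) and~(\ref{eq:slack}) give $n(H+4\varepsilon)\le h(t_0)-n\kappa/2$. Hence $I$ is exponentially small.

\emph{Step 3: short pairs.} For $x\ge0$, $Q(x)$ is within constant factors of $e^{-x^2/2}/(1+x)$. By~(\ref{eq:short}), the short pairs therefore contribute at most $\exp(n(\tau-t)\Delta/8+o(n))$ to $U_t(D(t))$. On the other hand, (\ref{eq:h0}) and $\rho<1/2$ give $h(t)\ge n(\kappa+(t_1-t)\Delta/8)$. The difference of the two exponents is
\[
\kappa-\frac{(\tau-t_1)\Delta}{8}=\frac\Delta8(\sqrt\tau-\sqrt{t_1})(3\sqrt{t_1}-\sqrt\tau),
\]
which is positive because $\tau/4<t_1<\tau$.

\emph{Step 4: long pairs.} On the straight part $D(t)=n\Delta$, so no long pair occurs. On the curved part, a long pair that contributes to $U_t(D(t))$ satisfies $\delta^2<4nq$ and~(\ref{eq:angle}). Thus $\sin^2\theta\ge1-q/P-O(\varepsilon)$ and $b^2\le u+O(\varepsilon)$. For small $\varepsilon$, the number $(1+\varepsilon)b$ is bounded away from $1$. By~(\ref{eq:cap}),
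\begin{align*}
\frac{p((1-K\varepsilon)\sqrt t\,b)}{p((1+\varepsilon)b)}
&\le\frac{1+\varepsilon}{(1-K\varepsilon)\sqrt{t_0}}
\left(\frac{1-(1-K\varepsilon)^2tb^2}{1-(1+\varepsilon)^2b^2}\right)^{(n-2)/2}\\
&\le e^{n(h_0(t)+O(\varepsilon))}.
\end{align*}
The last step uses~(\ref{eq:ode}) and the fact that $(1-tx)/(1-x)$ increases in $x\in[0,1)$ for $t<1$. By Lemma~\ref{lem:region} and~(\ref{eq:long}), the long pairs contribute at most $e^{n(h_0(t)+O(\varepsilon))}$ in total. By~(\ref{eq:slack}), this is at most $e^{h(t)-n\kappa/2}$ for small $\varepsilon$.

Since also $e^{-h(t)}\le e^{-n\kappa}$, Steps 3 and 4 show that $F_t(D(t))e^{-h(t)}$ is exponentially small, uniformly in $t$ and in the code.
\end{IEEEproof}

\subsection{Threshold and Error Exponent of Equal-Energy Codes}

In this subsection we consider a sequence of codes with equal energy $nP$, rates tending to $R>0$, and squared minimum distance at least $n\Delta$. Define
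\[
\sigma_{\rm TSB}=\sup\{\sigma:\T(\sigma)\to0\},\qquad
\sigma_{\rm ML}=\sup\{\sigma:\Pr\{E\}\to0\},\qquad
\sigma_{\rm Sh}^2=\frac{P}{e^{2R}-1}.
\]
The union bound and the converse to the coding theorem give $0<\sigma_{\rm TSB}\le\sigma_{\rm ML}\le\sigma_{\rm Sh}$. Let $\sigma^*$ be given by~(\ref{eq:gamma}) with $\sigma_0=\sigma_{\rm TSB}$.

\begin{corollary}\label{cor:dichotomy}
For such a sequence, $\Pr\{E\}$ decays exponentially whenever $\sigma_{\rm TSB}\le\sigma<\sigma^*$. Consequently $\sigma_{\rm ML}\ge\sigma^*$, and $\sigma_{\rm TSB}=\sigma_{\rm ML}$ if and only if $\sigma_{\rm TSB}=\sigma_{\rm Sh}$.
\end{corollary}

\begin{IEEEproof}
The expression~(\ref{eq:gamma}) is continuous in $(R,\sigma_0)$. Apply Theorem~\ref{thm:threshold} with a rate slightly above $R$ and with $\sigma_0\le\sigma_{\rm TSB}$ close to $\sigma_{\rm TSB}$ such that $\T(\sigma_0)\to0$. If $\sigma_{\rm TSB}<\sigma_{\rm Sh}$, the first assertion of that theorem gives $\sigma^*>\sigma_{\rm TSB}$.
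\end{IEEEproof}

The gain also extends below $\sigma_{\rm TSB}$, where the TSB is itself exponentially small. Let $\Phi$ be the angle between $\y$ and $\s$. For equal energies,~(\ref{eq:beta}) becomes
\begin{equation}\label{eq:cot}
\beta(z)/r=(b/\sqrt P)\cot\Phi,\qquad b^2\ge\Delta/4.
\end{equation}
Thus $f$ is a non-decreasing function of $\Phi$ alone. The optimal cone has half-angle $\phi_n=\sup\{\phi:f(\phi)\le1\}$. Assume that $\phi_n\to\phi_0<\pi/2$. Apply the left inequality in~(\ref{eq:cap}) to each non-zero term of $f$, and use $(1-u'^2)/(1-u^2)\le e^{-(u'^2-u^2)}$. This gives $c_1>0$ such that, for large $n$,
\begin{equation}\label{eq:fdecay}
f(\phi)\le e^{-c_1n(\phi_n-\phi)},\qquad\phi\le\phi_n.
\end{equation}
Since $\Phi\to\arctan(\sigma/\sqrt P)$ in probability, we have $\sigma_{\rm TSB}=\sqrt P\tan\phi_0$, and $\T(\sigma)\to1$ for $\sigma>\sigma_{\rm TSB}$.

With $\alpha=\sqrt P/\sigma$, Shannon's sphere-packing exponent~\cite{Shannon59} is
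\[
E_{\rm sp}(\phi,\sigma)=\min_{x>0}\left\{\frac{x^2-2\alpha x\cos\phi+\alpha^2-1}{2}-\ln(x\sin\phi)\right\}.
\]
We use its standard properties, which follow from Laplace's method in polar coordinates. The density $g_\sigma$ of $\Phi$ satisfies $g_\sigma(\phi)\sin^2\phi=e^{-nE_{\rm sp}(\phi,\sigma)+o(n)}$ uniformly on $(0,\pi/2]$. The exponent is smooth and attains its minimum value $0$ at $\phi=\arctan(1/\alpha)$. On $[\arctan(1/\alpha),\pi/2)$ it is strictly increasing, and there $\Pr\{\Phi>\phi\}=e^{-nE_{\rm sp}(\phi,\sigma)+o(n)}$.

We say that $\sigma_1\le\sigma_{\rm TSB}$ is in the \emph{sphere-packing range} of the TSB if
\begin{equation}\label{eq:sprange}
\T(\sigma_1)\le e^{-nE_{\rm sp}(\phi_0,\sigma_1)+o(n)}.
\end{equation}
This means that the probability of leaving the cone determines the exponent of the TSB.

\begin{theorem}\label{thm:exponent}
Consider codes of equal energy $nP$, rates tending to $R>0$ and squared minimum distance at least $n\Delta$. Assume that $\phi_n\to\phi_0<\pi/2$ and $\sigma_{\rm TSB}<\sigma_{\rm Sh}$. Then the sphere-packing range contains a left neighborhood of $\sigma_{\rm TSB}$. For every $\sigma_1$ in that range and every $\sigma\in(\sigma_1,\sigma^*)$, there is $c>0$ such that
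\[
\Pr\{E\}\le e^{-cn}\,\T(\sigma)\qquad\text{for all large }n.
\]
\end{theorem}

\begin{IEEEproof}
Let $\phi_1=\arctan(\sigma_1/\sqrt P)$. If $\sigma_1$ is close enough to $\sigma_{\rm TSB}$, then $\partial_\phi E_{\rm sp}(\phi,\sigma_1)\le c_1$ on $[\phi_1,\phi_0]$. By~(\ref{eq:fdecay}), each of the ranges $\Phi<\phi_1$, $\phi_1\le\Phi\le\phi_0$ and $\Phi>\phi_0$ then contributes at most the right side of~(\ref{eq:sprange}). This proves the first claim.

For $\sigma>\sigma_{\rm TSB}$, the second claim follows from Corollary~\ref{cor:dichotomy}. Let $\sigma_1<\sigma\le\sigma_{\rm TSB}$ and put $E_0=E_{\rm sp}(\phi_0,\sigma)$. Then
\[
\T(\sigma)\ge\Pr\{\Phi>\phi_n\}\ge e^{-nE_0+o(n)}.
\]
Let $P_e(\phi)=\Pr\{E\mid\Phi=\phi\}\le\min\{f(\phi),1\}$. The direction of the tangential noise is uniform and independent of $(z,r)$. By~(\ref{eq:cot}), $P_e$ is therefore non-decreasing and does not depend on the noise variance.

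Choose $\sigma'\in(\sigma_{\rm TSB},\sigma^*)$ and $\phi_2$ with $\phi_0<\phi_2<\arctan(\sigma'/\sqrt P)$. At noise level $\sigma'$ we have $\Pr\{\Phi\ge\phi_2\}\to1$. Corollary~\ref{cor:dichotomy} thus gives $P_e(\phi_2)\le e^{-c_2n}$ for some $c_2>0$ and large $n$. At noise level $\sigma$, it follows that
\begin{equation}\label{eq:three}
\Pr\{E\}\le\int_0^{\phi_0-\varepsilon}\min\{f(\phi),1\}g_\sigma(\phi)\dd\phi
+e^{-c_2n}\Pr\{\Phi>\phi_0-\varepsilon\}+\Pr\{\Phi>\phi_2\}.
\end{equation}
For small $\varepsilon>0$, the last two terms have exponents larger than $E_0$.

For the first term, put $\Lambda(\phi)=E_{\rm sp}(\phi,\sigma_1)-E_{\rm sp}(\phi,\sigma)$. We have $\partial_\alpha E_{\rm sp}=\alpha-x\cos\phi$, where the minimizer is
\[
x=\tfrac12\bigl(\alpha\cos\phi+\sqrt{\alpha^2\cos^2\phi+4}\bigr).
\]
This derivative is strictly increasing in $\phi\in(0,\pi/2]$, and hence so is $\Lambda$. Since $g_\sigma/g_{\sigma_1}=e^{n\Lambda+o(n)}$, the first term of~(\ref{eq:three}) is at most $\T(\sigma_1)e^{n\Lambda(\phi_0-\varepsilon)+o(n)}$. By~(\ref{eq:sprange}), its exponent is at least $E_0+\Lambda(\phi_0)-\Lambda(\phi_0-\varepsilon)>E_0$.
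\end{IEEEproof}

\subsection{The Whole Spectrum and Reduction to Binary Linear Codes}

Theorem~\ref{thm:threshold} uses the long distances only through~(\ref{eq:long}). A known spectrum may allow a steeper barrier. Take codes of equal energy $n$ and write $\delta^2=4n\omega$, so that $b^2=\omega/(1-\omega)$. For a binary linear code with BPSK modulation, $\omega$ is the relative Hamming weight and $\{A_\delta\}$ is the weight distribution.

\begin{proposition}\label{prop:spectrum}
Suppose that $M\le e^{nR}$ and that all pairs have $\omega\ge\omega_0>0$. Suppose also that $\sum_{\delta^2\le4n\omega}A_\delta\le e^{na(\omega)+o(n)}$ uniformly in $\omega$, where $0\le a\le R$. Let $h_0$ be a barrier on $[0,t_1]$ with $h_0(0)\ge R$, $h_0(t_1)=0$ and $|h_0'|\le1/2$, such that
\begin{equation}\label{eq:cond}
e^{2a(\omega)}\left(1-\frac{t\omega}{1-\omega}\right)\le e^{2h_0(t)}
\qquad\text{whenever }\omega_0\le\omega<|h_0'(t)|.
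\end{equation}
Then $\Pr\{E\}$ decays exponentially for every $\sigma$ with $\sigma^{-2}>t_1$.
\end{proposition}

\begin{IEEEproof}
Apply Theorem~\ref{thm:finite} with $\C'=\C$, the regions~(\ref{eq:region}), and the choices~(\ref{eq:h}), where $\Delta=4\omega_0$ and $\rho h_0(0)\le\kappa/4$. Choose $t_0>0$ with $h_0(t_0)\ge R-\kappa/4$. By~(\ref{eq:I}) and~(\ref{eq:slack}), $I\le e^{-\rho n\kappa/2}$.

The pairs in $U_t(D(t))$ have $\omega_0\le\omega<|h_0'(t)|\le1/2$. Group them into at most $n$ intervals of length $1/n$ in $\omega$. By Lemmas~\ref{lem:cap} and~\ref{lem:region}, a group whose largest value is $\omega$ contributes at most
\[
e^{na(\omega)+o(n)}\left(1-\frac{t\omega}{1-\omega}+O(\varepsilon)\right)_+^{(n-2)/2}
\le e^{n(h_0(t)+O(\varepsilon))}.
\]
Here we used~(\ref{eq:cond}), $a\le R$ and $h_0\ge0$. For small $\varepsilon$, (\ref{eq:slack}) makes every term of~(\ref{eq:main}) exponentially small.
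\end{IEEEproof}

\section{Numerical Results}\label{sec:examples}

In both families below, $R$ is small and $\lambda=2\sqrt R$. The length tends to infinity before any limit in $R$ is taken.

\subsection{A Family with an Asymptotically Exact Threshold}

Fix $0<P_1<P$. Choose $\lfloor e^{nR}/2\rfloor$ vectors $\underline v_i\in\mathbb{R}^{n-1}$ of energy $nP_1$ with $|\langle\underline v_i,\underline v_j\rangle|\le\lambda nP_1$ for $i\ne j$. A greedy choice succeeds, because each vector excludes a fraction $2p(\lambda)\le e^{-2R(n-2)}$ of the sphere. Let the codewords be
\[
\pm\bigl(\sqrt{n(P-P_1)},\ \underline v_i\bigr).
\]
This code has equal energy $nP$ and zero mean. Its squared minimum distance is at least $n\Delta$, with $\Delta=2(1-\lambda)P_1$.

Two codewords with the same sign have
\[
b^2\le u_1:=\frac{(1+\lambda)P_1}{2-(1+\lambda)P_1/P}.
\]
By Lemma~\ref{lem:cap}, $\T(\sigma)\to1$ whenever $e^{2R}(1-u_1/\sigma^2)>1$. On the other hand, the choice $\xi=\eta=\xi_R$ in~(\ref{eq:gamma}) gives $(\sigma^*)^{-2}\le4R/\Delta$. Combining Corollary~\ref{cor:dichotomy} with the converse to the coding theorem for the code $\{\underline v_i\}$, we obtain
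\[
\frac{2R}{P_1}\le\sigma_{\rm ML}^{-2}\le(\sigma^*)^{-2}\le\frac{2R}{(1-\lambda)P_1},
\qquad \sigma_{\rm TSB}^{-2}\ge\frac{1-e^{-2R}}{u_1}.
\]
As $R\to0$, the ratio $\sigma^*/\sigma_{\rm ML}$ tends to one. In the same limit, the TSB overestimates the required signal-to-noise ratio by a factor of at least $2-P_1/P$, which approaches 3~dB for small $P_1/P$. For $R=10^{-4}$ and $P_1=P/10$, the new threshold improves on the TSB by more than 2.6~dB and is within 0.09~dB of the true threshold.

The gain guaranteed by~(\ref{eq:gamma}) can be much smaller at moderate rates. For $R=\frac12\ln2$, $P/\sigma_0^2=2$ and $\Delta=0.44P$, the point $(\xi,\eta)=(0.11,0.5)$ gives $\gamma\ge0.0099$, or about 0.04~dB.

\subsection{A Family of Binary Linear Codes}

Take a binary linear code of length $n/2$ and dimension $\lfloor nR/(2\ln2)\rfloor$ whose non-zero relative weights lie in $[(1-\lambda)/2,(1+\lambda)/2]$. Such codes exist by Hoeffding's inequality and a union bound. Form the direct sum of two copies, and put $\omega_0=(1-\lambda)/4$. There are $e^{nR/2+o(n)}$ words with $\omega\in[\omega_0,(1+\lambda)/4]$, and all other non-zero words have $\omega\ge2\omega_0$. We use only this information about the weights. As above, Lemma~\ref{lem:cap} gives $\sigma_{\rm TSB}^{-2}\ge(3-o(1))R$ as $R\to0$.

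In Proposition~\ref{prop:spectrum}, take $a(\omega)=R/2$ for $\omega<2\omega_0$ and $a(\omega)=R$ otherwise. Let $h_0(t)=R-2\omega_0t$ up to the point $t'$ where this line meets
\[
\frac R2-\frac{t\omega_0}{2(1-\omega_0)}.
\]
Condition~(\ref{eq:cond}) holds on $[0,t']$ because $1-x\le e^{-x}$. After $t'=(3/2+o(1))R$, continue with slope $-\omega_0$, for which~(\ref{eq:cond}) is vacuous. The barrier reaches zero at
\[
t_1=R/\omega_0-t'=(5/2+o(1))R.
\]
The limiting gain over the TSB is thus at least a factor $6/5$, or 0.79~dB.

\section{Conclusions}\label{sec:conclusion}

Applying truncated Gallager bounds along a family of noisier observations gives a bound for general codes that uses the same spectrum as the TSB and can be exponentially smaller. For codes with linear squared minimum distance and energies at least $nP$, it extends the range of reliable decoding by an explicit amount whenever the TSB operates below the capacity for power $P$. For equal-energy sequences of such codes with positive rate and convergent cone angle, both the threshold and the sphere-packing part of the exponent are strictly improved, unless the TSB already reaches the Shannon limit. The new threshold is asymptotically exact for one low-rate family. We do not claim that it is in general the best threshold that the triangle spectrum can certify.

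\end{document}
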